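# Density Estimation on Binary Partitions with Optimal Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ iid observations in $[0,1)^d$, Li, Yang and Wong seek a piecewise constant density on a binary partition that integrates functions of bounded variation to within $O(N^{-1/2})$ of their sample means. We determine the best accuracy possible with a given number of cells. For a positive $\alpha$-Hölder density, our estimator has $O(L)$ cells, integration error $O(L^{-1-\alpha/d})$ and total variation error $O(L^{-\alpha/d})$. Both orders are optimal, with no logarithmic gap. The result holds for $L$ up to nearly $N^{d/(d+2\alpha)}$, where the integration error is polynomially smaller than $N^{-1/2}$. The estimator converges uniformly and does not need to know $\alpha$.

## 1 Introduction

A histogram on a binary partition is both a density estimate and a short summary of a sample. As a summary, it should return nearly the same averages as the sample itself. The main theorem of Li, Yang and Wong [1] asserts a guarantee of this kind. If the points in every cell pass a star discrepancy test with parameter $\theta$, their histogram $\hat p$ is claimed to satisfy

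$$\Big|\int f\hat p-\frac1N\sum_{i=1}^N f(x_i)\Big|\le \frac{\theta}{\sqrt N}\,\mathcal V(f),\tag{1}$$

where $\mathcal V$ is the Hardy–Krause variation.

That theorem does not bound the number of cells and gives no convergence in total variation. For $d\ge2$ it also fails as stated, because the errors of different cells can add up (Remark 4.1). We choose the cells and their heights so that these errors cancel. Our contributions are the following.

- **A faster rate.** For positive $\alpha$-Hölder densities, $O(L)$ cells give integration error $O(L^{-1-\alpha/d})\mathcal V(f)$. The exponent $1/2$ of $N$ in (1) can thus be raised to any number below $(d+\alpha)/(d+2\alpha)$.
- **Convergence of the density.** The same estimator has total variation error $O(L^{-\alpha/d})$ and converges uniformly.
- **Matching lower bounds.** No partition into $L$ boxes improves either order, whatever its heights.
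- **The exact cost of (1).** The number of cells needed is of order $(\sqrt N/\theta)^{d/(d+\alpha)}$, which is $o(\sqrt N)$ in every dimension. A stopping rule that takes only $\theta$ attains it.

## 2 Related work

Earlier results fall into two groups. The first concerns histograms and other density estimators. Binary partition estimators have been studied under density losses such as Hellinger and total variation distance [3, 4, 5]. In one dimension, histograms with few bins that fit all interval probabilities are constructed in [6], and kernel estimators within $o(N^{-1/2})$ of the empirical distribution function in [7]. Closest to our problem, Lei, Qu, Shao and Xiong [2] prove that the test of [1] gives (1) with an extra factor $L$. This bound is trivial once $L\ge\sqrt N/\theta$.

The second group approximates a measure by points. Aistleitner, Bilyk and Nikolov [8] obtain star discrepancy $O((\log L)^{d-1/2}/L)$ with $L$ points for every measure. The underlying colouring bound is now known to be sharp [9], and Ullrich [10] shows for $d\ge3$ that logarithmic factors remain necessary with arbitrary weights.

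Applying [8] to the part of a Hölder density above its lower grid envelope gives error $O(L^{-1-\alpha/d}(\log L)^{d-1/2})$, using a histogram together with $L$ atoms. This is the best bound we can extract from the literature. We remove both the logarithm and the atoms. Overlapping binnings [11] also answer box queries efficiently, but they are not partitions.

Several of our tools are borrowed:

- Hyperbolic cross truncation, and the removal of logarithms by favouring nearly isotropic scales, come from sparse grids [12].
- Carathéodory's theorem is used for density coresets in [13].
- Lemma 4 is a random coding argument in the spirit of duality for digital nets [14].
- The weights in Lemma 5 are inverse probability weights [15].
- Testing against Haar functions on empty boxes is Roth's method [16].

## 3 Main algorithm

### 3.1 Notations and definitions

Fix $d\ge2$ and let $\Omega=[0,1)^d$. Boxes are axis-parallel and half-open. A *binary partition* arises from $\Omega$ by repeatedly cutting one cell in two, perpendicular to an axis. We identify a function with the signed measure of which it is the density.

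For $0<\alpha\le1$ and $H>0$, let $\mathcal H(\alpha,H)$ be the set of probability densities $p$ with $|p(x)-p(y)|\le H\|x-y\|_\infty^\alpha$. Such a density is at most $1+H$. We write $P$ for its law and $\mu_N$ for the empirical measure.

A dyadic box has *shape* $r\in\mathbb N_0^d$ if its sides are $2^{-r_i}$. Put $|r|=\sum_i r_i$ and $r^*=\max_i r_i$. Inequalities and maxima $r\vee s$ are taken coordinatewise, and there an integer $k$ stands for $(k,\dots,k)$. Boxes of shape $k$ are *cubes of level $k$*, and $E_k$ denotes averaging over them.

Let $\rho_{ij}(x)$ be $1$ or $-1$ according as the $j$-th binary digit of $x_i$ is $0$ or $1$. A function has *type $r$* if it is constant on the boxes of shape $r$ and, for each $i$ with $r_i\ge1$, changes sign when digit $r_i$ of $x_i$ is flipped.

The tensor Haar expansion of a signed measure $\sigma$ reads $E_k\sigma=\sum_{r\le k}\Delta_r\sigma$, where $\Delta_r\sigma$ has type $r$. Each value of $\Delta_r\sigma$ is an average, with signs, of the numbers $\sigma(R)/|R|$ over neighbouring boxes $R$ of shape $r$. Hence

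$$\|\Delta_r\sigma\|_\infty\le2^{|r|}\max_{R\text{ of shape }r}|\sigma(R)|,\qquad \|\Delta_rp\|_\infty\le H2^{-\alpha r^*}\quad(r\ne0).\tag{2}$$

The second bound follows by pairing boxes along a coordinate with $r_i=r^*$.

### 3.2 Adaptive partition and discrepancy control

**Definition 1.** The star discrepancy of a signed measure on $\Omega$ is $D^*(\sigma)=\sup_{a\in[0,1]^d}|\sigma([0,a))|$.

Every box $A$ satisfies $|\sigma(A)|\le2^dD^*(\sigma)$. The link with integration is the following inequality, due in this form to Götz and to Aistleitner and Dick [17, Theorem 1].

**Theorem 2** (Koksma–Hlawka). *For a probability measure $\nu$ on $\Omega$ and a Borel function $f$ of bounded Hardy–Krause variation on $[0,1]^d$,*
$$\Big|\int f\,d\nu-\int f\,d\mu_N\Big|\le\mathcal V(f)\,D^*(\nu-\mu_N).$$

Indicators of the boxes $[0,a)$ have variation at most $1$. So (1) holds for all $f$ exactly when $D^*(\hat p-\mu_N)\le\theta/\sqrt N$.

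Call a function *balanced* if its integral along every axis-parallel line is zero. We use three elementary facts.

**(F1)** If $g$ has type $r$, then $D^*(g)\le2^{-|r|}\|g\|_\infty$. Indeed, $g$ is a combination of Haar functions on disjoint boxes, whose primitives are disjointly supported and bounded by $2^{-|r|}$. Moreover, $\int g=0$ if $r\neq0$, and $g$ is balanced if $r\ge1$.

**(F2)** If the functions $g_Q$ are balanced and supported in disjoint boxes $Q$, then $D^*(\sum_Q g_Q)\le\max_Q D^*(g_Q)$. Indeed, $\int_{[0,a)}g_Q=0$ unless $a$ is interior to $Q$.

**(F3)** Let $\chi$ be a product of distinct functions $\rho_{ij}$. Its *height* $h$ records the largest $j$ used in each coordinate $i$, or $0$ if there is none. If $g$ has type $r$, and $h_i\ne r_i$ whenever $h_i\ge1$, then $\chi g$ has type $r\vee h$.

The estimator starts from the grid histogram $E_n\mu$ and corrects it in three steps. Details slightly finer than the grid are placed on a few small cubes. Much finer details are moved onto a set of small volume. On that set, long cells of different orientations are fitted into one tree, with balanced errors so that (F2) applies. The three operations are supplied by Lemmas 3–5 in Section 4.

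**Algorithm 1.** *Input:* a probability measure $\mu$ and an integer $n$. Put
$$U=\lceil n^{2/3}\rceil,\qquad\lambda=\lceil n^{3/5}\rceil,\qquad F=\{r:|r|\le dn,\ r^*>n+U\}.$$

1. For $1\le u\le U$, let $g_u=E_{n+u}\mu-E_{n+u-1}\mu$ and $M_u=\|g_u\|_\infty$. Apply Lemma 3 to $G_u=g_u+M_u$, with $m=n+u$ and $t=dn-\lceil\sqrt u\rceil$. Set
$$q_0=E_n\mu+\sum_{u=1}^U(G_u'-M_u).$$
2. Let $\eta=\max_{r\in F}\|\Delta_r\mu\|_\infty$, and let $\beta$ be the largest number at most $1$ with $\eta\le2^{-\beta n}$. Put
$$\ell=\lceil(\beta-\beta^2/(2d))n\rceil,\qquad T=dn+\ell-\lambda.$$
For $r\in F$, let $k(r)$ be the largest $k$ with $|r\vee k|\le T$. Apply Lemma 4 to $\Delta_r\mu$, with parameters $k(r)$ and $\ell$, to obtain $W_r$. Set
$$q_1=q_0+\sum_{r\in F}W_r\Delta_r\mu.$$
3. Collect, for all $r\in F$, the cubes of level $k(r)$ on which $W_r\ne0$. Let $\mathcal Q$ consist of those maximal under inclusion. On each $Q\in\mathcal Q$, of level $k$, apply Lemma 5 (rescaled to $Q$) with $t=T-dk$ to $q_1$ minus its mean on $Q$. Then add the mean back. Outside these cubes, keep $q_1$.

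*Output:* the resulting function $\hat p$, or failure if a step is undefined.

**Stopping rule.** Given $\theta$, run Algorithm 1 on $\mu_N$ for $n=1,2,\dots$. Return the first output that is a probability density, has at most $C_d2^{dn}$ cells (with $C_d$ from Theorem 6), and satisfies $D^*(\hat p-\mu_N)\le\theta/\sqrt N$. Any returned density satisfies (1), whatever the sample.

## 4 Theoretical results

We begin with the three lemmas used by the algorithm. All proofs are in the supplementary material below.

**Lemma 3** (Sparsification). *Let $0\le t\le dm$ be integers and put $e=dm-t$. Let $0\le G\le M$ be constant on the cubes of level $m$. There is $G'\ge0$, constant on these cubes and nonzero on at most $(e+1)^d2^t$ of them, with*
$$\int G'=\int G,\qquad\|G'\|_\infty\le2^eM,\qquad D^*(G'-G)\le(e+1)^d2^{-t}M.$$

**Lemma 4** (Thinning). *Let $g$ have type $r\ne0$, and let $k,\ell\ge1$ be integers with $dk\ge\ell+d$. There is $W:\Omega\to\{0,2^\ell\}$, constant on the cubes of level $k$, with*
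$$|\{W\ne0\}|\le6\cdot2^{-\ell},\qquad\int Wg=0,\qquad D^*(Wg-g)\le3(2k+2)^d\,2^{\ell-|r\vee k|}\|g\|_\infty.$$

**Lemma 5** (One tree for all shapes). *For every integer $t\ge0$ there are a number $\Lambda=2^{O_d(\sqrt{t+1})}$ and a binary partition with at most $\Lambda2^t$ cells with the following property. If $g=\sum_{|r|\le t}\Delta_rg$, there is $\hat g$, constant on the cells, such that $\hat g-g$ is balanced and*
$$\|\hat g-g\|_\infty\le\Lambda\|g\|_\infty,\qquad D^*(\hat g-g)\le\Lambda2^{-t}\|g\|_\infty.$$

The main theorem is deterministic. It applies to any data whose masses in small boxes are close to those of a Hölder density.

**Theorem 6.** *Let $p\in\mathcal H(\alpha,H)$ with $p\ge c_0>0$. Let $n\ge n_0(d,\alpha,H,c_0)$ and $L=2^{dn}$. Suppose that the probability measure $\mu$ satisfies*
$$|\mu(R)-P(R)|\le2^{-(d+\alpha)(n+U)}\tag{3}$$
*for every dyadic box $R$ with volume at most $1/L$ and all sides at least $2^{-(d+1)n}$. Then Algorithm 1 returns a probability density $\hat p$, constant on a binary partition with at most $C_dL$ cells, such that*
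$$D^*(\hat p-\mu)\le CL^{-1-\alpha/d},\qquad\|\hat p-p\|_1\le CL^{-\alpha/d},\qquad\|\hat p-p\|_\infty\le L^{-\alpha^2/(3d^2)}.$$
*Here $C_d$ depends only on $d$, and $C$ only on $d,\alpha,H$. In particular, for $\mu=\mu_N$ and every $f$ as in Theorem 2,*
$$\Big|\int f\hat p-\frac1N\sum_{i=1}^Nf(x_i)\Big|\le CL^{-1-\alpha/d}\,\mathcal V(f).$$

The order $L^{-1-\alpha/d}$ is that of the error in a single grid cell, which has volume $1/L$ and on which $p$ varies by about $L^{-\alpha/d}$. The theorem says that the error over the whole domain need be no larger. For random samples we obtain the following.

**Corollary 7.** *Let $x_1,\dots,x_N$ be iid from $p$ as in Theorem 6. Fix $\theta>0$ and $0<\gamma<d/(d+2\alpha)$. For large $N$, with probability at least $1-1/N$:*

1. *the conclusions of Theorem 6 hold for $\mu_N$ and all $n\ge n_0$ with $2^{dn}\le N^\gamma$;*
2. *the stopping rule returns a density that satisfies (1) and has at most $C(\sqrt N/\theta)^{d/(d+\alpha)}$ cells.*

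Take $L\asymp N^\gamma$ with $\gamma$ close to $d/(d+2\alpha)$. The integration error then has exponent close to $(d+\alpha)/(d+2\alpha)$, which is $3/4$ for Lipschitz densities in the plane. At the same time, the total variation error has exponent close to the minimax value $\alpha/(d+2\alpha)$.

The next result shows that neither order in $L$ can be improved.

**Theorem 8.** *Let $g$ range over all functions constant on the cells of some partition into at most $L$ boxes.*

1. *For every $L\ge1$ there is $p\in\mathcal H(\alpha,H)$ with $p\ge1/2$ such that all such $g$ satisfy*
$$D^*(g-p)\ge cL^{-1-\alpha/d},\qquad\|g-p\|_1\ge cL^{-\alpha/d},$$
*where $c=c(d,\alpha,H)>0$.*
2. *Let $\alpha=1$, and let $p\in\mathcal H(1,H)$ be continuously differentiable near an interior point where no partial derivative vanishes. Then $D^*(g-p)\ge c_pL^{-1-1/d}$ for all $L$, with $c_p>0$.*

*If $L\le N^\gamma$ with $\gamma$ as above and $N$ is large, then with probability at least $1-1/N$ both discrepancy bounds also hold, with smaller constants, for $D^*(g-\mu_N)$.*

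Thus the number of cells in Corollary 7(2) is optimal up to a constant. For approximating $p$ itself, positivity can be dropped if uniform convergence is not required.

**Proposition 9.** *For every $p\in\mathcal H(\alpha,H)$ and all large $L=2^{dn}$, some probability density $\tilde p$ on a binary partition with at most $C_dL$ cells satisfies $D^*(\tilde p-p)\le CL^{-1-\alpha/d}$ and $\|\tilde p-p\|_1\le CL^{-\alpha/d}$.*

**Remark 4.1.** The cellwise test of [1] does not imply (1). Take $x_j=(0,(j-\tfrac12)/N,0,\dots,0)$ and cut $\Omega$ into $N$ equal slabs along the second axis. Each slab contains one point. The threshold in [1] is then of order $\theta\sqrt N$, so every cell passes for large $N$. The histogram is identically $1$, and the first coordinate function has variation $1$ and error $1/2$.

**Remark 4.2.** Changing the heights matters even without sampling noise. Let $p=\frac12+\frac1d\sum_ix_i$, so that $\mathcal V(p)=1$. Let $\bar p$ be its average on the cells $A$ of any partition into $L$ boxes, and let $w_i(A)$ be the sides of $A$. By the arithmetic–geometric mean inequality and convexity,
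$$\int p\,(p-\bar p)=\sum_A|A|\sum_i\frac{w_i(A)^2}{12d^2}\ge\frac1{12d}\sum_A|A|^{1+2/d}\ge\frac{L^{-2/d}}{12d}.$$
With exact cell masses, error $N^{-1/2}$ therefore needs order $N^{d/4}$ cells. Theorem 6 uses order $N^{d/(2d+2)}$.

## 5 Conclusion

On positive Hölder densities, the optimal integration error of an $L$-cell binary partition density has order $L^{-1-\alpha/d}$. One estimator attains it together with the optimal total variation error. The results are asymptotic in fixed dimension. The threshold $n_0$ given by our proof is very large, and we claim neither practical performance nor optimality of the exponent in the uniform bound.

## Supplementary material

### A. Proof of Lemma 3

There are at most $(e+1)^d$ shapes $r\le m$ with $|r|\ge t$. Require $G'$ to have the same integral as $G$ on every dyadic box of shape $r\le m$ with $|r|=t$. These are at most $(e+1)^d2^t$ linear equations in the values of $G'$, and $G$ is a nonnegative solution. Carathéodory's theorem for cones gives a nonnegative solution with at most that many nonzero values. Clearly $\int G'=\int G$.

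Let $r\le m$. If $|r|\le t$, boxes of shape $r$ are disjoint unions of constrained boxes, so $\Delta_r(G'-G)=0$.

If $|r|\ge t$, each box of shape $r$ lies in a constrained box. Its masses under $G$ and $G'$ therefore lie in $[0,2^{-t}M]$. Taking $r=(m,\dots,m)$ gives the bound on $\|G'\|_\infty$. By (2) and (F1), $D^*(\Delta_r(G'-G))\le2^{-t}M$. Summing over $r$ finishes the proof. ∎

### B. Proof of Lemma 4

Let $S=\{(i,j):1\le i\le d,\ 1\le j\le k,\ j\ne r_i\}$, so that $|S|\ge dk-d\ge\ell$. Choose independently $\ell$ uniformly random subsets of $S$, and let $\chi_1,\dots,\chi_\ell$ be the corresponding products of the $\rho_{ij}$. Put
$$W=\prod_{j=1}^\ell(1+\chi_j).$$
Then $W-1$ is a sum of $2^\ell-1$ products $\chi$, each corresponding to a uniformly random subset of $S$. Hence $\mathbb E\int W=1+(2^\ell-1)2^{-|S|}\le2$.

Such a $\chi$ has a given height $h\le k$ with probability at most $2^{|h|-|S|}\le2^{|h|-dk+d}$. By (F3), $\chi g$ then has type $r\vee h\ne0$. In particular, $\int Wg=0$.

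Since $|r\vee h|\ge|r\vee k|-(dk-|h|)$, (F1) gives
$$\mathbb E\,D^*(Wg-g)\le2^\ell\sum_{h\le k}2^{|h|-dk+d}\,2^{-|r\vee h|}\|g\|_\infty\le(2k+2)^d\,2^{\ell-|r\vee k|}\|g\|_\infty.$$
By Markov's inequality, with probability at least $1/3$ both $\int W$ and $D^*(Wg-g)$ are at most three times these bounds. Finally, $|\{W\ne0\}|=2^{-\ell}\int W$. ∎

### C. Proof of Lemma 5

**The partition.** Put $b=\lceil\sqrt{t+1}\rceil$, $z=d(d+1)$ and $J=b+d+1$. Divide $\{1,\dots,z\}$ into groups $I_1,\dots,I_d$ of size $d+1$. Starting from $\Omega$, perform $J$ rounds of the following refinement.

On a current box $B$ of shape $s$, define $\chi_j=\prod_{i=1}^d\rho_{i,s_i+j}$ for $1\le j\le z$. Cut $B$ into boxes of shape $(s_1+z,\dots,s_d+z)$. On each of them, select the smallest $i$ maximizing $\sum_{j\in I_i}\chi_j$, and cut that box into $2^b$ equal slices along axis $i$.

Each round raises $|s|$ by $b+dz$. The result is a binary partition with $2^{J(b+dz)}=2^{t+O_d(b)}$ cells.

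**The weights.** Fix $r$ with $|r|\le t$. Call a box $B$ of shape $s$, present at the start of a round, *active* if $|r\vee s|\ge t$ and $r\not\le s$. On an inactive box put $w_{B,r}=1$.

On an active box, choose $i$ with $r_i>s_i$. Call $j$ *free* if $s_{i'}+j\ne r_{i'}$ for every coordinate $i'$. At most $d$ indices are not free. Put
$$w_{B,r}=\prod_{j\in I_i\text{ free}}(1+\chi_j)\prod_{j\notin I_i\text{ free}}(1-\chi_j).$$

Let $\nu_{i'}$ count the non-free indices in $I_{i'}$. Where $w_{B,r}\neq0$, group $I_i$ has at least $d+1-\nu_i$ signs equal to $+1$. Any other group $I_{i'}$ has at most $\nu_{i'}<d+1-\nu_i$ such signs. So axis $i$ is selected wherever $w_{B,r}\ne0$.

Let $Z_r(x)$ be the product of the $w_{B,r}(x)$ over the $J$ rounds. It is constant on the cells and lies in $[0,2^{zJ}]$. Define
$$\hat g=\sum_{|r|\le t}Z_r\,\Delta_rg.$$

**The function $\hat g$ is constant on the cells.** It suffices to show that $r\le s$ for every final cell of shape $s$ on which $Z_r\ne0$. Suppose not, and follow the nondecreasing quantity $|r\vee s|$ along the path to that cell.

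Initially it is at most $t$. Since $r\not\le s$ throughout, the inactive rounds are those starting below $t$. They come first, and the last of them ends below $t+b+dz$.

In an active round, the selected axis satisfies $r_i>s_i$. The quantity therefore grows by at most $dz$, unless $s_i$ passes $r_i$ in that round, in which case it grows by at most $dz+b$. This exception occurs at most once for each axis. At the end,
$$J(b+dz)=|s|\le|r\vee s|\le t+(d+1)b+Jdz.$$
This gives $b^2\le t$, a contradiction.

**The error.** Telescoping gives
$$(Z_r-1)\Delta_rg=\sum_{B\text{ active}}c_{B,r}\,\mathbf 1_B\,(w_{B,r}-1)\,\Delta_rg,$$
where $c_{B,r}\in[0,2^{zJ}]$ is the product of the earlier weights, which is constant on $B$.

Expand $w_{B,r}-1$ into fewer than $2^z$ signed products of free $\chi_j$. Consider one product, with largest index $j$. By (F3), multiplying it by $\mathbf 1_B\Delta_rg$ gives a function of type $r\vee(s_1+j,\dots,s_d+j)$. The factor $\mathbf 1_B$ does not affect the type, since it depends only on earlier digits.

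This function is balanced and supported in $B$. By (F1) and (2), its discrepancy is at most $2^{-|r\vee s|}\|g\|_\infty\le2^{-t}\|g\|_\infty$. The boxes of one round are disjoint, so (F2) gives
$$D^*(\hat g-g)\le(t+1)^dJ\,2^{z(J+1)}\,2^{-t}\|g\|_\infty.$$
Also $\hat g-g$ is balanced, and $\|\hat g-g\|_\infty\le(t+1)^d2^{zJ}\|g\|_\infty$. Since $J=O_d(\sqrt{t+1})$, the lemma follows. ∎

### D. Proof of Theorem 6

Write
$$\delta=2^{-\alpha n},\qquad\varepsilon=2^{-(d+\alpha)n},\qquad\xi=2^{-(d+\alpha)(n+U)},\qquad m=(d+1)n.$$
Constants depend only on $d,\alpha,H$, and $n$ is large. We repeatedly use $\sqrt n=o(\lambda)$, $\lambda=o(U)$ and $U=o(n)$.

**Consequences of (3).** A box of shape $r\le m$ is a disjoint union of $\max(1,2^{dn-|r|})$ boxes covered by (3). By (2),
$$\|\Delta_r\mu\|_\infty\le H2^{-\alpha r^*}+2^{\max(|r|,dn)}\xi\qquad(0\ne r\le m).\tag{4}$$
Directly from (3), $\|E_k\mu-p\|_\infty\le(H+1)2^{-\alpha k}$ for $n\le k\le n+U$. Hence
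$$M_u\le C\delta2^{-\alpha u},\qquad\eta\le C\delta2^{-\alpha U}.\tag{5}$$

In particular, $\alpha\le\beta\le1$. The function $\varphi(x)=x-x^2/(2d)$ increases on $[0,1]$, so
$$\tfrac34\alpha n\le\varphi(\alpha)n\le\ell\le n,\qquad d(n+U)\le T\le m.$$

**Truncation.** Let $q=E_{n+U}\mu+\sum_{r\in F}\Delta_r\mu$. We show that $D^*(q-\mu)\le C\varepsilon$.

A box $[0,a)$ is a union of cubes of level $m$ and a subset of $d$ dyadic slabs of width $2^{-m}$. Under both $\mu$ and $E_m\mu$, each slab has mass at most $(1+H)2^{-m}+\xi\le C\varepsilon$. Thus $D^*(\mu-E_m\mu)\le C\varepsilon$.

The difference $E_m\mu-q$ is a sum of terms $\Delta_r\mu$ with $r\le m$ and $|r|>dn$. By (4) and (F1),
$$D^*(E_m\mu-q)\le H\sum_{j>dn}2^{-j}\sum_{|r|=j}2^{-\alpha r^*}+(m+1)^d\xi.$$
At most $(d(v+1))^d$ shapes have $|r|=j$ and $r^*=\lceil j/d\rceil+v$. So the inner sum is at most $C2^{-\alpha j/d}$, and the right side is at most $C\varepsilon$.

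**Step 1.** Lemma 3 is applied with $M=2M_u$ and $e=du+\lceil\sqrt u\rceil\le(d+1)u$. By (5),
$$D^*(q_0-E_{n+U}\mu)\le C\varepsilon\sum_{u\ge1}u^d\,2^{\sqrt u-\alpha u}\le C\varepsilon.$$
We also have $\int(G_u'-M_u)=0$ and $\|G_u'-M_u\|_1\le3M_u$. Therefore
$$\int q_0=1,\qquad\|q_0-p\|_1\le C\delta,\qquad\|q_0-p\|_\infty\le\delta\,2^{O(U)}.\tag{6}$$

**Step 2.** Let $r\in F$ and $k=k(r)$. Then $T-d<|r\vee k|\le T$, and in particular $dk\le T$.

We check the hypothesis $dk\ge\ell+d$ of Lemma 4. If $k\ge r^*$, it follows from $k>n\ge\ell$. Otherwise
$$(d-1)k\ge|r\vee k|-|r|>\ell-\lambda-d,$$
and it follows because $\lambda=o(\ell)$.

Since $|F|\le(dn+1)^d$, Lemma 4 and (5) give $\int q_1=1$ and
$$D^*\Big(q_1-q_0-\sum_{r\in F}\Delta_r\mu\Big)\le n^{O(1)}\eta\,2^{\ell-T}\le n^{O(1)}2^{\lambda-\alpha U}\varepsilon\le\varepsilon.$$
The cubes of $\mathcal Q$ are disjoint, and their total volume is $\tau\le n^{O(1)}2^{-\ell}$. Outside them, $q_1=q_0$.

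**Step 3.** Fix $Q\in\mathcal Q$ of level $k$, so that $\ell\le dk\le T$. We first check that Lemma 5 applies on $Q$.

- The function $q_0$ is constant on the cubes of level $\max(k,n+U)$.
- If $k(r)\ge k$, then $W_r\Delta_r\mu$ is constant on the boxes of shape $r\vee k(r)$.
- If $k(r)<k$, then $W_r$ vanishes on $Q$, by maximality of $Q$.

The shapes in the first two cases satisfy $s\ge k$ and $|s|\le T$. After rescaling, $q_1|_Q$ therefore has only Haar components with $|r|\le T-dk$, as required. A single value $\Lambda=2^{O(\sqrt n)}$ serves for all $Q$.

The oscillation of $q_1$ on $Q$ is at most
$$\omega=H2^{-\alpha\ell/d}+2\|q_0-p\|_\infty+2|F|\,2^\ell\eta.$$
We need two estimates:
$$\omega\le n^{O(1)}2^{-\alpha^2n/(2d)},\qquad2^{-\ell}\omega\le n^{O(1)}2^{-\alpha U}\delta.\tag{7}$$
The first follows from $\ell\ge\frac34\alpha n$, from (6), and from $2^\ell\eta\le2\cdot2^{-\beta^2n/(2d)}$. The second follows from (5), (6) and the strict inequality
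$$\varphi(\alpha)\Big(1+\frac\alpha d\Big)=\alpha+\frac{\alpha^2}{2d}\Big(1-\frac\alpha d\Big)>\alpha.$$

On each $Q$, the change $\hat p-q_1$ is balanced and bounded by $\Lambda\omega$. Its discrepancy is at most $|Q|\,\Lambda\omega2^{dk-T}=\Lambda\omega2^{-T}$. By (F2) and (7),
$$D^*(\hat p-q_1)\le\Lambda\omega2^{-T}\le2^{\lambda-\alpha U+O(\sqrt n)}\varepsilon\le\varepsilon.$$
Adding this to the bounds from the truncation and Steps 1 and 2 gives $D^*(\hat p-\mu)\le C\varepsilon$.

Next, (7) gives
$$\|\hat p-q_0\|_1\le(1+\Lambda)\omega\tau\le\delta,\qquad\|\hat p-p\|_\infty\le(1+\Lambda)\omega\le2^{-\alpha^2n/(3d)}.$$
With (6), these are the two remaining error bounds. For large $n$, the second also gives $\hat p\ge c_0/2$. Since $\int\hat p=\int q_1=1$, the output is a probability density.

**Number of cells.** Call a cube of level $n+u$ *marked* if $G_u'\ne0$ on it. Starting from $\Omega$, split a cube into its $2^d$ children if it is not contained in a member of $\mathcal Q$ and one of the following holds:

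- its level is below $n$;
- it strictly contains a marked cube;
- it strictly contains a member of $\mathcal Q$.

Each split is a sequence of binary cuts. The members of $\mathcal Q$ become leaves, and on every other leaf $\hat p=q_0$ is constant.

Each member of $\mathcal Q$ has volume at least $2^{-T}$ and at most $T$ strict ancestors. The number of splits is therefore at most
$$2^{dn}+\sum_{u\ge1}u\,((d+1)u+1)^d\,2^{dn-\sqrt u}+T2^T\tau.$$
Inserting the partitions from Lemma 5 adds at most $\Lambda2^T\tau$ cells. The series is $O_d(2^{dn})$, and
$$(T+\Lambda)2^T\tau\le2^{dn-\lambda+O(\sqrt n)}\le2^{dn}.$$
So there are at most $C_d2^{dn}$ cells. The integration bound follows from Theorem 2. ∎

### E. Proof of Corollary 7

There are $N^{O(1)}$ dyadic boxes with all sides at least $N^{-2}$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ they all satisfy
$$|\mu_N(R)-P(R)|\le C\Big(\sqrt{\frac{|R|\log N}N}+\frac{\log N}N\Big).\tag{8}$$

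If $2^{dn}\le N^\gamma$, these boxes include all those in (3). For them, the ratio of the right side of (8) to that of (3) is at most
$$C\sqrt{\frac{\log N}{N}}\;2^{(d/2+\alpha)n+(d+\alpha)U}\le N^{-1/2+\gamma(d+2\alpha)/(2d)+o(1)},$$
which tends to $0$. This proves part 1.

For part 2, we may enlarge $\gamma$ so that $\gamma>d/(2d+2\alpha)$. Let $n$ be the least integer with $C2^{-(d+\alpha)n}\le\theta/\sqrt N$, where $C$ is the constant of Theorem 6. Part 1 applies to this $n$ for large $N$. The rule stops at this $n$ or earlier, and so returns at most $C_d2^{dn}$ cells. ∎

### F. Proof of Theorem 8

**Part 1.** Let $K=2^k$ be the least power of two with $K^d\ge2^{d+1}L$. Put
$$p(x)=1+c_1K^{-\alpha}\prod_{i=1}^d\sin(2\pi Kx_i),\qquad c_1=\min\Big(\frac12,\frac H{2\pi d}\Big).$$
Then $p\in\mathcal H(\alpha,H)$ and $p\ge1/2$.

The cells of $g$ have at most $2^dL$ vertices. So at least half of the cubes $Q$ of level $k$ have no such vertex in their interior. For such a cube, let $\psi_Q=\mathbf 1_Q\prod_i\rho_{i,k+1}$.

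For each cell $A$, the integral $\int_A\psi_Q$ is a product of $d$ one-dimensional integrals. If all were nonzero, $A$ would have a vertex in the interior of $Q$. Hence $\int g\psi_Q=0$, and
$$\int(p-g)\psi_Q=c_1(2/\pi)^dK^{-d-\alpha}.$$
Summing over these cubes gives the $L^1$ bound. The identity also shows that some child $R$ of $Q$ has $|\int_R(p-g)|\ge cK^{-d-\alpha}$, which gives the discrepancy bound.

**Part 2.** Choose a cube $Q_0$ on which each $\partial_ip$ has constant sign and modulus at least $c>0$. Some cell meets $Q_0$ in a box of volume at least $|Q_0|/L$. Every interval contains a dyadic interval of at least a quarter of its length. So this intersection contains a dyadic box $R$ with $|R|\asymp1/L$.

Bisect the longest side of $R$, which has length at least $|R|^{1/d}$. The two halves have equal mass under $g$, while their masses under $p$ differ by at least $c|R|^{1+1/d}/4$. This gives the bound.

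**Samples.** In both parts, the error is witnessed by a dyadic box of volume $\asymp1/L$. By (8), replacing $P$ by $\mu_N$ changes the mass of every such box by $O(\sqrt{\log N/(NL)})$. This is $o(L^{-1-\alpha/d})$, uniformly for $L\le N^\gamma$. ∎

### G. Proof of Proposition 9

Let $p_k(x)$ be the infimum of $p$ on the cube of level $k$ containing $x$. Put $U'=\lceil dn/\alpha\rceil$ and $G_u=p_{n+u}-p_{n+u-1}$ for $1\le u\le U'$. Then $0\le G_u\le H2^{-\alpha(n+u-1)}$.

Apply Lemma 3 to $G_u$ with $m=n+u$ and $t=dn-\lceil\sqrt u\rceil$, which is nonnegative for large $n$. Set
$$\tilde p=p_n+\sum_{u=1}^{U'}G_u'+\int(p-p_{n+U'}).$$
Every term is nonnegative and $\int\tilde p=1$. Moreover, $0\le p-p_{n+U'}\le H2^{-(d+\alpha)n}$. The two error bounds follow by the summations in Step 1 of Section D. The cell count there applies with $\mathcal Q$ empty. ∎
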